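# Computation of Graphical Derivative of Normal Cone Mappings under Metric Subregularity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the set $\Gamma:=\{x\in\mathbb R^n \mid q(x)\in\Theta\}$, with $q$ of class $\mathcal C^2$ and $\Theta$ a convex polyhedron. Chieu and Hien computed the graphical derivative of the normal cone mapping $N_\Gamma$, assuming only that $x\mapsto q(x)-\Theta$ is metrically subregular at the reference point. We give a short, self-contained proof of their theorem. One inclusion comes from Taylor's formula. The other is deduced from the first by a projection onto $\Gamma$ and a monotonicity inequality. The same proof works when the polyhedron is replaced by a closed convex set that coincides with a translated cone near the reference value. It therefore also recovers, under metric subregularity, the known formula for $\mathcal C^2$-cone reducible constraints.

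**Key Words.** Graphical Derivative, Normal Cone Mapping, Metric Subregularity, Hypomonotonicity, Metric Projection

## 1 Introduction

The graphical derivative of a set-valued mapping is obtained by replacing its graph with the tangent cone at a given point. For the normal cone mapping $N_\Gamma$ of a constraint set $\Gamma=\{x\mid q(x)\in\Theta\}$, it is a second-order object, and it governs the isolated calmness of solutions to generalized equations over $\Gamma$; see [3, 5].

For polyhedral $\Theta$ and metrically regular constraints, a formula for $DN_\Gamma$ follows from the theory in [19, Chapter 13]. Gfrerer and Outrata [8] and Gfrerer and Mordukhovich [6] weakened metric regularity to metric subregularity together with a supplementary condition. Chieu and Hien [3, Theorem 3.2] then showed that metric subregularity alone suffices. This is the theorem we reprove.

Three kinds of proof of this result and its extensions are known to us.

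- The direct proofs descend from [8]. Besides [3], they include the proof of Gfrerer and Ye [9] for inequality systems and that of Gfrerer and Mordukhovich [7] for $\mathcal C^2$-cone reducible sets; see also [10] for the second-order cone. In [3], one inclusion requires Hoffman's lemma and an analysis of index sets. The other requires linear programming duality, a second-order feasible arc, and a long estimate comparing this arc with a projection. In [7], the duality step becomes an approximate duality theorem for conic programs.
- Mohammadi, Mordukhovich and Sarabi [16, 17] first establish twice epi-differentiability and prox-regularity. They then invoke the theorem of Poliquin and Rockafellar [18] relating second subderivatives to graphical derivatives of subgradient mappings.
- Benko [1] obtains formulae of this type from a chain rule for graphical derivatives, after proving inner calmness\* properties of the multiplier mapping.

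Our purpose is to show that none of this machinery is needed. We make two observations. First, the upper estimate of $DN_\Gamma$ can be proved without controlling the difference quotients of the multipliers. Only their images under $\nabla q(\bar x)^T$ matter, and these converge automatically. Second, the upper estimate implies the lower one. Indeed, the optimality of the multipliers in the formula yields a hypomonotonicity inequality, and this inequality identifies every cluster point of the difference quotients of a projection onto $\Gamma$. Apart from compactness and Taylor's formula, the proof uses only elementary facts about convex cones, the separation theorem and Farkas' lemma. The formula itself is not new, and the origins of the ideas we borrow are listed in Remark 3.3.

Section 2 fixes the notation and proves the one first-order fact we need. Section 3 contains the proof of the theorem. Section 4 applies it to cone reducible constraints, and Section 5 closes with some comments.

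## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $d_\Omega$ for the distance function of a set $\Omega$, and $\Omega^0:=\{u\mid\langle u,x\rangle\le0\text{ for all }x\in\Omega\}$ for its polar. Matrices carry the operator norm.

**Definition 2.1.** ([19]). Let $\Omega\subset\mathbb R^n$ be closed and let $x\in\Omega$.

(*i*) The *tangent cone* $T_\Omega(x)$ consists of the limits of sequences $w_k$ with $x+t_kw_k\in\Omega$ for some $t_k\downarrow0$. This definition is also used for sets that are not closed.

(*ii*) The *regular normal cone* $\widehat N_\Omega(x)$ consists of the vectors $x^*$ with $\langle x^*,z-x\rangle\le o(\|z-x\|)$ for $z\in\Omega$. The *limiting normal cone* $N_\Omega(x)$ consists of the limits of sequences $x_k^*\in\widehat N_\Omega(x_k)$ with $\Omega\ni x_k\to x$. Both cones are empty at points outside $\Omega$.

(*iii*) For $x^*\in N_\Omega(x)$, the *graphical derivative* $DN_\Omega(x|x^*)$ is the mapping with graph $T_{\operatorname{gph}N_\Omega}(x,x^*)$.

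If $x$ is a nearest point of $\Omega$ to $p$, then $2\langle p-x,z-x\rangle\le\|z-x\|^2$ for all $z\in\Omega$, so that
$$p-x\in\widehat N_\Omega(x).\tag{2.1}$$
For a closed convex cone $C$, we use the standard identities
$$\widehat N_C(v)=C^0\cap\{v\}^\perp\quad(v\in C),\qquad d_C(y)=\max_{\lambda\in C^0\cap\mathbb B}\langle\lambda,y\rangle.\tag{2.2}$$

**Definition 2.2.** ([6]). Let $\Gamma:=\{x\mid q(x)\in\Theta\}$, with $q$ continuously differentiable and $\Theta$ closed. The *metric subregularity constraint qualification* (MSCQ) holds at $\bar x\in\Gamma$ if there are $\kappa>0$ and an open neighborhood $U$ of $\bar x$ such that
$$d_\Gamma(x)\le\kappa\,d_\Theta\big(q(x)\big)\quad\text{for all }x\in U.\tag{2.3}$$

It is known that MSCQ provides bounded multipliers; see [3], [9, Theorem 3] and the related calculus in [13]. We include a proof so that nothing has to be imported.

**Lemma 2.3.** *Let $\Theta$ be a closed convex cone and let (2.3) hold. For every $x\in\Gamma\cap U$ and $x^*\in N_\Gamma(x)$, there is $\lambda\in\Theta^0$ with*
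$$\nabla q(x)^T\lambda=x^*,\qquad\langle\lambda,q(x)\rangle=0,\qquad\|\lambda\|\le\kappa\|x^*\|.$$

**Proof.** The bound on $\lambda$ allows passage to the limit in $(x,x^*)$, so we may assume $x^*\in\widehat N_\Gamma(x)$. Put $\rho:=\kappa\|x^*\|$ and $S:=\{\lambda\in\Theta^0\cap\rho\mathbb B\mid\langle\lambda,q(x)\rangle=0\}$.

Fix $w\in\mathbb R^n$ and $t_k\downarrow0$. Let $z_k$ be a nearest point of $\Gamma$ to $x+t_kw$, so that $\|z_k-x\|\le2t_k\|w\|$. By (2.2), choose $\lambda_k\in\Theta^0\cap\rho\mathbb B$ with
$$\langle\lambda_k,q(x+t_kw)\rangle=\rho\,d_\Theta\big(q(x+t_kw)\big).$$
Along a subsequence $\lambda_k\to\lambda$, and the last equality gives $\lambda\in S$. By (2.3) and $\langle\lambda_k,q(x)\rangle\le0$,
$$t_k\langle x^*,w\rangle\le\langle x^*,z_k-x\rangle+\|x^*\|\,d_\Gamma(x+t_kw)\le o(t_k)+\langle\lambda_k,q(x+t_kw)-q(x)\rangle.$$
Hence $\langle x^*,w\rangle\le\langle\nabla q(x)^T\lambda,w\rangle$. Thus no vector $w$ strictly separates $x^*$ from the compact convex set $\nabla q(x)^TS$, and $x^*$ belongs to this set. □

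## 3 Graphical Derivative of Normal Cone Mapping

In this section, $q:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, $\Theta\subset\mathbb R^m$ is closed and convex, and $\Gamma:=\{x\mid q(x)\in\Theta\}$. We fix $\bar x\in\Gamma$ and $\bar x^*\in N_\Gamma(\bar x)$, and put $\bar y:=q(\bar x)$.

We call $\Theta$ *conic at* $\bar y$ if it coincides near $\bar y$ with $\bar y+C$ for some closed convex cone $C$. Every polyhedron $\Theta=\{y\mid\langle b_i,y\rangle\le\alpha_i,\ i=1,\dots,\ell\}$ has this property, with
$$C=\{y\mid\langle b_i,y\rangle\le0,\ i\in I\},\qquad I:=\{i\mid\langle b_i,\bar y\rangle=\alpha_i\}.$$

Put $A:=\nabla q(\bar x)$ and $H_\lambda:=\nabla^2(\lambda^Tq)(\bar x)$. The matrix $H_\lambda$ is symmetric and depends linearly on $\lambda$. The critical cone and the multiplier set are
$$\overline K:=T_\Gamma(\bar x)\cap\{\bar x^*\}^\perp,\qquad\overline\Lambda:=\{\lambda\in N_\Theta(\bar y)\mid A^T\lambda=\bar x^*\}.$$
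Let $\overline\Lambda(v)$ be the set of maximizers of $\langle H_\lambda v,v\rangle$ over $\lambda\in\overline\Lambda$. For polyhedral $\Theta$, this is the solution set of the linear program LP($v$) of [3].

Suppose that $\Theta$ is conic at $\bar y$. Replacing $\Theta$ by $\bar y+C$ changes neither $\Theta$ and $d_\Theta$ near $\bar y$, nor $\Gamma$ and $d_\Gamma$ near $\bar x$. All our statements are local. After translations, we may therefore assume in the proofs that
$$\bar x=0,\qquad q(0)=0,\qquad\Theta\text{ is a closed convex cone},\qquad N_\Theta(\bar y)=\Theta^0.\tag{3.1}$$

We begin by describing the critical cone.

**Lemma 3.1.** *Let $\Theta$ be conic at $\bar y$ and let MSCQ hold at $\bar x$. Then $\overline K=\{w\mid Aw\in C,\ \langle\bar x^*,w\rangle=0\}$, which is a closed convex cone. If $\Theta$ is the polyhedron above, then for $v\in\overline K$,*
$$\widehat N_{\overline K}(v)=\Big\{\sum_{i\in I}t_iA^Tb_i-t_0\bar x^*\ \Big|\ t_0\ge0,\ t_i\ge0\ (i\in I)\Big\}\cap\{v\}^\perp.\tag{3.2}$$

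**Proof.** Assume (3.1). If $t_kw_k\in\Gamma$, $t_k\downarrow0$ and $w_k\to w$, then $Aw=\lim q(t_kw_k)/t_k\in\Theta$. Conversely, if $Aw\in\Theta$, then $d_\Gamma(tw)\le\kappa\|q(tw)-tAw\|=o(t)$. Thus $T_\Gamma(0)=\{w\mid Aw\in\Theta\}$, which proves the first assertion.

By Lemma 2.3, $\bar x^*\in A^T\Theta^0$, so $\langle\bar x^*,w\rangle\le0$ whenever $Aw\in\Theta$. In the polyhedral case, $\overline K$ is therefore given by the inequalities $\langle A^Tb_i,w\rangle\le0$ for $i\in I$ and $\langle-\bar x^*,w\rangle\le0$. Farkas' lemma and (2.2) yield (3.2). □

For polyhedral $\Theta$, the next statement is the theorem of Chieu and Hien.

**Theorem 3.2.** *Let $q$ be twice continuously differentiable, and let $\Theta$ be a convex polyhedron or, more generally, a closed convex set that is conic at $\bar y$. Let MSCQ hold at $\bar x\in\Gamma$, and let $\bar x^*\in N_\Gamma(\bar x)$. Then*
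$$T_{\operatorname{gph}N_\Gamma}(\bar x,\bar x^*)=\big\{(v,v^*)\ \big|\ \exists\,\lambda\in\overline\Lambda(v):\ v^*\in H_\lambda v+\widehat N_{\overline K}(v)\big\}.\tag{3.3}$$
*Equivalently, for all $v\in\mathbb R^n$,*
$$DN_\Gamma(\bar x|\bar x^*)(v)=\big\{\nabla^2(\lambda^Tq)(\bar x)v\ \big|\ \lambda\in\overline\Lambda(v)\big\}+\widehat N_{\overline K}(v).\tag{3.4}$$
*For polyhedral $\Theta$ and $v\in\overline K$, the cone $\widehat N_{\overline K}(v)$ is given by (3.2).*

**Proof.** The last assertion is in Lemma 3.1, and (3.4) restates (3.3). To prove (3.3), assume (3.1) and put $T:=T_{\operatorname{gph}N_\Gamma}(0,\bar x^*)$ and $r:=\kappa\|\bar x^*\|$.

*Step 1: The upper estimate.* We show that
$$(u,u^*)\in T\ \Longrightarrow\ u\in\overline K\ \text{ and }\ u^*-H_\mu u\in\widehat N_{\overline K}(u)\ \text{ for some }\mu\in\overline\Lambda(u)\cap r\mathbb B.\tag{3.5}$$
Take $t_k\downarrow0$ and $(u_k,u_k^*)\to(u,u^*)$ with $\bar x^*+t_ku_k^*\in N_\Gamma(t_ku_k)$. For large $k$, Lemma 2.3 gives $\lambda_k\in\Theta^0$ with
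$$\nabla q(t_ku_k)^T\lambda_k=\bar x^*+t_ku_k^*,\qquad\langle\lambda_k,q(t_ku_k)\rangle=0,\qquad\|\lambda_k\|\le\kappa\|\bar x^*+t_ku_k^*\|.$$
Along a subsequence, $\lambda_k\to\mu\in\overline\Lambda\cap r\mathbb B$. We have $u\in T_\Gamma(0)$ and
$$\langle\bar x^*,u\rangle=\langle\mu,Au\rangle=\lim_{k\to\infty}\langle\lambda_k,q(t_ku_k)\rangle/t_k=0,$$
so $u\in\overline K$. Since $\nabla q(t_ku_k)^T\lambda_k=A^T\lambda_k+t_kH_{\lambda_k}u_k+o(t_k)$,
$$\eta_k:=\frac{A^T\lambda_k-\bar x^*}{t_k}\ \longrightarrow\ \eta:=u^*-H_\mu u.$$
For $w\in\overline K$, we have $\langle\eta_k,w\rangle=\langle\lambda_k,Aw\rangle/t_k\le0$. Hence $\eta\in\overline K^{\,0}$, and in particular $\langle\eta,u\rangle\le0$.

Now let $\nu\in\overline\Lambda$. Then $\langle\nu,q(t_ku_k)\rangle\le0$ and $A^T(\lambda_k-\nu)=t_k\eta_k$, so Taylor's formula gives
$$0\le t_k^{-2}\langle\lambda_k-\nu,q(t_ku_k)\rangle=\langle\eta_k,u_k\rangle+\tfrac12\langle H_{\lambda_k-\nu}u_k,u_k\rangle+o(1).$$
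In the limit,
$$0\le\langle\eta,u\rangle+\tfrac12\langle H_{\mu-\nu}u,u\rangle\quad\text{for all }\nu\in\overline\Lambda.\tag{3.6}$$
The choice $\nu=\mu$ shows that $\langle\eta,u\rangle=0$, whence $\eta\in\widehat N_{\overline K}(u)$. Then (3.6) says that $\mu\in\overline\Lambda(u)$. This proves (3.5), and with it the inclusion "$\subset$" in (3.3).

For the rest of the proof, fix $v\in\overline K$, $\lambda\in\overline\Lambda(v)$, $\zeta\in\widehat N_{\overline K}(v)$ and $v^*:=H_\lambda v+\zeta$. We have to show that $(v,v^*)\in T$.

*Step 2: A monotonicity inequality.* Choose $c>0$ with $\|H_\lambda\|\le c$ and $\|H_\mu\|\le c$ for all $\mu\in r\mathbb B$. We show that
$$\langle u^*-v^*,u-v\rangle\ge-c\|u-v\|^2\quad\text{for all }(u,u^*)\in T.\tag{3.7}$$
Write $u^*=H_\mu u+\eta$ as in Step 1. By (2.2),
$$\langle\eta-\zeta,u-v\rangle=-\langle\eta,v\rangle-\langle\zeta,u\rangle\ge0.$$
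By the symmetry of the matrices,
$$2\langle H_\mu u-H_\lambda v,u-v\rangle=\langle H_{\mu+\lambda}(u-v),u-v\rangle+\langle H_{\mu-\lambda}u,u\rangle+\langle H_{\lambda-\mu}v,v\rangle.$$
The first term on the right is at least $-2c\|u-v\|^2$. The other two are nonnegative, because $\mu\in\overline\Lambda(u)$ and $\lambda\in\overline\Lambda(v)$. This proves (3.7).

*Step 3: Projection.* Increasing $c$, we may also assume that
$$\langle\bar x^*,x\rangle\le c\|x\|^2\quad\text{for all }x\in\Gamma.\tag{3.8}$$
For $\|x\|\le1$, this follows from $\langle\bar x^*,x\rangle\le\langle\lambda,Ax-q(x)\rangle$ and Taylor's formula. For $\|x\|>1$, it follows from the Cauchy–Schwarz inequality.

Put $\alpha:=1/(4c)$. For $t>0$, let $x_t$ be a nearest point of $\Gamma$ to
$$p_t:=tv+\alpha(\bar x^*+tv^*).$$
Since $0\in\Gamma$, we have $\|p_t-x_t\|\le\|p_t\|$. Together with (3.8), this gives
$$\|x_t\|^2\le2\langle p_t,x_t\rangle\le\tfrac12\|x_t\|^2+2t\|v+\alpha v^*\|\,\|x_t\|.$$
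Consequently $u_t:=x_t/t$ is bounded, and so is $u_t^*:=v^*-4c(u_t-v)$. By (2.1),
$$\bar x^*+tu_t^*=\alpha^{-1}(p_t-x_t)\in\widehat N_\Gamma(tu_t).$$
Every cluster point $(u,u^*)$ of $(u_t,u_t^*)$ as $t\downarrow0$ therefore lies in $T$ and satisfies $u^*-v^*=-4c(u-v)$. Inserting this into (3.7) gives
$$-4c\|u-v\|^2\ge-c\|u-v\|^2.$$
Hence $u=v$ and $u^*=v^*$. Thus $(u_t,u_t^*)\to(v,v^*)$, and $(v,v^*)\in T$. □

**Remark 3.3.** Two devices above appear already in [3], which builds on Gfrerer and Outrata [8]. These are the comparison of $\lambda_k$ with an arbitrary multiplier, and the production of normals by projecting onto $\Gamma$. In [3], the projected point carries an extra second-order term obtained from the dual linear program, and the projection is estimated directly.

The principle behind Step 3 is Minty's [15]: a point on the graph of a monotone mapping is determined by the sum $u+\alpha u^*$. Identifying cluster points of difference quotients through a uniquely solvable limit problem is a classical method for differentiating projections. It goes back to Mignot [14] and Haraux [11]; see also [4, 20]. Hypomonotonicity is likewise central to [18].

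What we have not found in the earlier proofs of Theorem 3.2 is the use of the upper estimate, through (3.7), to prove the lower one. This is what removes the duality argument and the second-order arc.

The following example, whose constraint set is taken from [9, Example 1], shows that Step 2 depends on the optimality of the multipliers.

**Example 3.4.** Let $q(x):=(x_3+\tfrac12x_1^2,\ x_3+\tfrac12x_2^2)$, $\Theta:=\mathbb R^2_-$, $\bar x:=0$ and $\bar x^*:=(0,0,1)$. Decreasing $x_3$ shows that (2.3) holds with $\kappa=1$. Here $\overline K=\mathbb R^2\times\{0\}$, $\overline\Lambda=\{\lambda\in\mathbb R^2_+\mid\lambda_1+\lambda_2=1\}$ and $H_\lambda=\operatorname{diag}(\lambda_1,\lambda_2,0)$.

Take $v=(1,0,0)$ and $u=(1+\varepsilon,0,0)$ with $\varepsilon>0$, so that $\overline\Lambda(v)=\overline\Lambda(u)=\{(1,0)\}$. For $\lambda=(1,0)$ and the nonoptimal multiplier $\mu=(0,1)$,
$$\langle H_\mu u-H_\lambda v,u-v\rangle=-\varepsilon,\qquad\|u-v\|^2=\varepsilon^2.$$
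So no inequality of the form (3.7) holds if all multipliers in $\overline\Lambda$ are admitted.

The proof also yields some known complements to the theorem; compare [9, Theorem 4] and [7, Proposition 3.2].

**Corollary 3.5.** *Under the assumptions of Theorem 3.2, with $\kappa$ as in (2.3) and $r:=\kappa\|\bar x^*\|$, the following hold.*

*(i) Formulae (3.3) and (3.4) remain true with $\overline\Lambda(v)\cap r\mathbb B$ in place of $\overline\Lambda(v)$.*

*(ii) Every $(v,v^*)\in T_{\operatorname{gph}N_\Gamma}(\bar x,\bar x^*)$ is derivable, that is, $d_{\operatorname{gph}N_\Gamma}(\bar x+tv,\bar x^*+tv^*)=o(t)$ as $t\downarrow0$.*

*(iii) The set $\overline\Lambda(v)\cap r\mathbb B$ is nonempty for every $v\in\overline K$.*

**Proof.** Assertion (*i*) follows from (3.5). Assertion (*ii*) holds because the whole family $(u_t,u_t^*)$ converges in Step 3.

For (*iii*), let $\lambda$ maximize $\langle H_\lambda v,v\rangle$ over the compact set $\overline\Lambda\cap r\mathbb B$, which is nonempty by Lemma 2.3. Steps 2 and 3 use the optimality of $\lambda$ only against multipliers in this set. They therefore give $(v,H_\lambda v)\in T$, and (3.5) provides an element of $\overline\Lambda(v)\cap r\mathbb B$. □

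## 4 Application to Cone Reducible Constraints

Following [2], a closed set $\Theta\subset\mathbb R^m$ is *$\mathcal C^2$-cone reducible* at $\bar y\in\Theta$ if there are a neighborhood $V$ of $\bar y$, a closed convex cone $C\subset\mathbb R^s$ and a $\mathcal C^2$ mapping $h:V\to\mathbb R^s$ such that
$$h(\bar y)=0,\qquad\nabla h(\bar y)\text{ is surjective},\qquad\Theta\cap V=\{y\in V\mid h(y)\in C\}.$$
The second-order cone and the cone of positive semidefinite matrices have this property at each of their points [2].

Since Theorem 3.2 allows nonpolyhedral cones, it gives the nonparametric formula of Gfrerer and Mordukhovich [7], written here in terms of the reduced mapping.

**Corollary 4.1.** *Let $q$ be twice continuously differentiable, let $\Theta$ be $\mathcal C^2$-cone reducible at $\bar y=q(\bar x)$, let MSCQ hold at $\bar x\in\Gamma$, and let $\bar x^*\in N_\Gamma(\bar x)$. Put $g:=h\circ q$ and $\overline K:=T_\Gamma(\bar x)\cap\{\bar x^*\}^\perp$. Then*
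$$DN_\Gamma(\bar x|\bar x^*)(v)=\big\{\nabla^2(\mu^Tg)(\bar x)v\ \big|\ \mu\in M(v)\big\}+\widehat N_{\overline K}(v),$$
*where $M(v)$ is the set of maximizers of $\langle\nabla^2(\mu^Tg)(\bar x)v,v\rangle$ over $\{\mu\in C^0\mid\nabla g(\bar x)^T\mu=\bar x^*\}$.*

**Proof.** Using a smooth cut-off, we may regard $g$ as a $\mathcal C^2$ mapping on $\mathbb R^n$. The sets $\Gamma$ and $g^{-1}(C)$ agree near $\bar x$.

Since $\nabla h(\bar y)$ is surjective, the Lyusternik–Graves theorem [5, 12] gives $L>0$ such that $d_{h^{-1}(z)}(y)\le L\|h(y)-z\|$ for all $(y,z)$ near $(\bar y,0)$. Taking for $z$ the projection of $h(y)$ onto $C$, we get $d_\Theta(y)\le L\,d_C(h(y))$ for $y$ near $\bar y$. Hence MSCQ holds at $\bar x$ for the system $g(x)\in C$. As $C$ is conic at $g(\bar x)=0$, Theorem 3.2 applies to this system. □

## 5 Concluding Remarks

In the proof above, metric subregularity enters only through two first-order facts: the existence of bounded multipliers and the description of $T_\Gamma(\bar x)$. Polyhedrality serves only to make $\Theta$ conic at $\bar y$ and to write out (3.2). The applications to isolated calmness in [3, Section 4] rest on formula (3.3), so they too can be based on this proof.

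We have not treated constraint sets that depend on a parameter, as in [1, 7], or the wider class of parabolically regular sets studied in [17]. It would be interesting to know whether an upper estimate and an inequality like (3.7) suffice in those settings.

## References

[1] M. Benko, On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping, *J. Nonsmooth Anal. Optim.* **2** (2021), 5881.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] N. H. Chieu and L. V. Hien, Computation of graphical derivative for a class of normal cone mappings under a very weak condition, *SIAM J. Optim.* **27** (2017), 190–204.

[4] C. Christof and G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, arXiv:1711.02720.

[5] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

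[6] H. Gfrerer and B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, *SIAM J. Optim.* **25** (2015), 2081–2119.

[7] H. Gfrerer and B. S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, *SIAM J. Optim.* **29** (2019), 423–453; arXiv:1711.07082.

[8] H. Gfrerer and J. V. Outrata, On computation of generalized derivatives of the normal-cone mapping and their applications, *Math. Oper. Res.* **41** (2016), 1535–1556.

[9] H. Gfrerer and J. J. Ye, New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, *SIAM J. Optim.* **27** (2017), 842–865; arXiv:1611.07891.

[10] N. T. V. Hang, B. S. Mordukhovich and M. E. Sarabi, Second-order variational analysis in second-order cone programming, *Math. Program.* **180** (2020), 75–116; arXiv:1707.07766.

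[11] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, *J. Math. Soc. Japan* **29** (1977), 615–631.

[12] A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, Cham, 2017.

[13] A. D. Ioffe and J. V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, *Set-Valued Anal.* **16** (2008), 199–227.

[14] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* **22** (1976), 130–185.

[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.

[16] A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Variational analysis of composite models with applications to continuous optimization, *Math. Oper. Res.* **47** (2022), 397–426; arXiv:1905.08837.

[17] A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, *Trans. Amer. Math. Soc.* **374** (2021), 1711–1763; arXiv:1909.00241.

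[18] R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, *Trans. Amer. Math. Soc.* **348** (1996), 1805–1838.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[20] G. Wachsmuth, From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability, arXiv:2109.13569.
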